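\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbJ}{\mathbb J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\bfe}{\mathbf e}
\newcommand{\per}{\mathrm{per}}
\newcommand{\wh}{\widehat}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
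\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Asymptotic expansion of the periodogram and\\
higher-order efficiency for the Hurst coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\quad
We study fractional Gaussian noise and, more generally, smooth identifiable
Gaussian models whose spectral density behaves like $|\lambda|^{1-2H}$ at the
origin, with $H$ in a compact subinterval of $(0,1)$. The joint law of all
periodogram ordinates with index $m\le j<n/2$ is expanded to any order in total
variation, in powers of $m^{-1/2}$ and uniformly in the sample size $n$. The
Fisher information of the sample has the second term $(2H-1)\log^2n$, and the
periodogram at the Fourier frequencies loses $\kappa(H)\log^3n+O(\log^2n)$ of
it, where $\kappa(H)$ is explicit and positive for $H\ne1/2$. These formulas
give lower bounds for the mean square error, averaged over a smooth prior, of
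all estimators of $H$ and of all estimators based on this periodogram. The first
bound is attained by maximum likelihood and the second by the debiased Whittle
estimator. An explicit correction of Whittle's contrast removes the loss of
order $\log^3n$.

\medskip
\noindent{\it Keywords and phrases}\quad
Asymptotic expansion, Hurst coefficient, fractional Brownian motion,
periodogram, higher-order efficiency, Whittle likelihood, contiguity.

\section{Introduction}
Suppose that we observe the increments
\begin{equation}\label{fgn}
X_t=\sigma\big(B_{tT/n}-B_{(t-1)T/n}\big)\qquad(t=1,\dots,n)
\end{equation}
of a fractional Brownian motion $B$, where both the Hurst coefficient $H$ and
the scale $\sigma$ are unknown. Mishura, Yamagishi and Yoshida \cite{MYY}
obtained an Edgeworth expansion for an estimator of $H$ built from quadratic
variations, and used it to remove the second-order bias. Yamagishi \cite{Yam}
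extended the expansion to stochastic differential equations with $H>1/2$. In
classical higher-order inference, bias correction prepares the comparison of
estimators; see Akahira and Takeuchi \cite{AT} and, for time series with short
memory, Taniguchi \cite{Tan}. We make this comparison for the Hurst coefficient:
how small can the second term of the risk be, and which estimators achieve it?

At first order, the maximum likelihood estimator and Whittle's estimator are
both efficient, with an asymptotic variance that we denote by $v$. See Fox and
Taqqu \cite{FT}, Dahlhaus \cite{Dah}, Lieberman et al.\ \cite{LRR}, Brouste and
Fukasawa \cite{BF} and Fukasawa and Takabatake \cite{FuT}. Edgeworth expansions
for these estimators were validated by Lieberman et al.\ \cite{LRZ} and Andrews
and Lieberman \cite{AL}. Their coefficients are cumulants depending on $n$, and
the size of the second term of the risk cannot be read from them. We will show,
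under Condition [A] below, that the mean square error at an interior point is
$v/n+v^2r_n/n^2$, where
\[
r_n=\begin{cases}
-(2H-1)\log^2n+O(\log n)&\text{for maximum likelihood},\\
\kappa(H)\log^3n+O(\log^2n)&\text{for the debiased Whittle estimator},\\
\kappa_0(H)^2\log^4n+O(\log^3n)&\text{for Whittle's estimator},
\end{cases}
\]
and, with $d=H-\frac12$,
\begin{equation}\label{kappa}
\kappa(H)=\frac{4\tan^2\pi d}{3\pi^2}\,(1+\pi d\tan\pi d),\qquad
\kappa_0(H)=\frac{d\tan\pi d}{\pi}.
\end{equation}
On average over a smooth prior, no estimator improves on the first line, and no
function of the periodogram at the Fourier frequencies improves on the second.

The latter bound requires control of the periodogram as a whole. Whittle's
contrast treats its ordinates as independent exponential variables. Under long
memory this is false at the lowest frequencies (Hurvich and Beltrao \cite{HB},
Robinson \cite{Rob}). The usual substitutes are asymptotic independence of
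finitely many ordinates (Lahiri \cite{Lah}) and moment estimates for particular
statistics (Robinson \cite{Rob}, Moulines and Soulier \cite{MS}). For short
memory, Choudhuri et al.\ \cite{CGR} proved that Whittle's model and the law of
the data are contiguous. Golubev et al.\ \cite{GNZ} showed that the two are not
close in total variation, although the experiments are asymptotically
equivalent, and Subba Rao and Yang \cite{SY} expressed the difference of the
likelihoods through linear predictors.

For $H\ne1/2$ the law of the Fourier coefficients is asymptotically singular to
Whittle's model. We prove that the law of their moduli is nevertheless
contiguous to it, and that, after trimming the lowest frequencies, this law has
an asymptotic expansion of any order around Whittle's model. For Wiener
functionals of fixed dimension, expansions of arbitrary order are given by Tudor
and Yoshida \cite{TY} and, in terms of orthogonal polynomials as here, by
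Mansanarez et al.\ \cite{MPS}. In our case the dimension is of order $n$. The
main tool is an integration by parts in the phases of the Fourier coefficients,
in the spirit of the partial Malliavin calculus. It leaves the periodogram
fixed, and at the $j$-th frequency it gains a factor $j^{-1/2}$.

The results are stated in Section \ref{sec:main} and proved in Section
\ref{sec:proof}. Section \ref{sec:num} lists some values of the constants.

\section{Asymptotic expansions and efficiency bounds}\label{sec:main}
Let $(X_t)$ be a centered stationary Gaussian sequence with
$E[X_tX_{t+r}]=(2\pi)^{-1}\int_{-\pi}^\pi e^{\ii r\lambda}f_\theta(\lambda)d\lambda$,
where
\[
f_\theta(\lambda)=|2\sin(\lambda/2)|^{-2d}
\exp\big(\tau+\psi(H,\vartheta;\lambda)\big),\qquad d=H-\tfrac12 .
\]
The parameter $\theta=(H,\tau,\vartheta)$ ranges over
$\Theta=[H_-,H_+]\times\bbR\times\Theta'$, where $0<H_-<H_+<1$ and $\Theta'$ is
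a compact box. The component $\vartheta$ may be absent. We assume the following
throughout.
\begin{description}
\item[{[A]} (i)] Each derivative $\partial_\theta^\alpha\psi$ is jointly
continuous, even and $2\pi$-periodic in $\lambda$, and of class $C^2$ in
$\lambda\notin2\pi\bbZ$. There is $\beta>0$ such that
$|\partial_\lambda^l\partial_\theta^\alpha\psi|\le C_\alpha|\lambda|^{\beta-l}$
for all $\alpha$, $l=1,2$ and $0<|\lambda|\le\pi$.
\item[\phantom{[A]} (ii)]
$\int_{-\pi}^\pi(\log f_\theta-\log f_{\theta'})^2d\lambda\ge c|\theta-\theta'|^2$
for $\theta,\theta'\in\Theta$.
\end{description}
Positive constants $c,C,\delta$ may change from line to line. Unless stated
otherwise, they and the $O$-symbols are uniform in $n\ge3$ and $\theta$.

The model (\ref{fgn}) corresponds to
\[
e^\tau=\sigma^2(T/n)^{2H}\Gamma(2H+1)\sin\pi H,\qquad
e^{\psi}=|2\sin(\lambda/2)|^{1+2H}\sum_{l\in\bbZ}|\lambda+2\pi l|^{-1-2H}.
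\]
Then (i) holds with $\beta=1$. For (ii), write
\[
\log f_\theta-\log f_{\theta'}=\tau-\tau'-2(H-H')\log|2\sin(\lambda/2)|+O(|H-H'|).
\]
The averages of this function over $[-\pi,\pi]$ and over a small fixed
neighborhood of $0$ differ by at least $|H-H'|$. So its $L^2$-norm controls
$|H-H'|$, and then also $|\tau-\tau'|$. The ARFIMA$(0,d,0)$ model is the case
$\psi=0$.

Let $\bbJ_n=\bbZ\cap(-n/2,n/2]$, $\bbJ_n^+=\bbZ\cap(0,n/2)$,
$\lambda_j=2\pi j/n$ and $\br j=|j|\vee1$. For $j\in\bbJ_n$, set
\[
w_j=\frac1{\sqrt n}\sum_{t=1}^nX_te^{-\ii\lambda_j(t-1/2)},\qquad I_j=|w_j|^2,
\]
\[
f_j=f_\theta(\lambda_{\br j}),\qquad \bar f_j=E_\theta[I_j],\qquad
\xi_j=w_j/\sqrt{f_j}.
\]
By the periodogram we always mean $(I_j)_{j\in\bbJ_n}$. It generates a
$\sigma$-field $\cP_n$.

For $A\subset\bbJ_n^+$, $\alpha\in\bbZ_+^A$ and $y\in\bbR_+^A$, let
$L_\alpha(y)=\prod_{j\in A}L_{\alpha_j}(y_j)$, where $L_0=1$, $L_1(y)=1-y,\dots$
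are the Laguerre polynomials, orthonormal for $e^{-y}dy$.

\begin{theorem}\label{th:exp}
Let $A\subset\bbJ_n^+$, and let $Y=(I_j/f_j)_{j\in A}$ or
$Y=(I_j/\bar f_j)_{j\in A}$. Let $\cG$ be a sub-$\sigma$-field, possibly
trivial, of $\sigma[w_j:0\le j\le n/2,\ j\notin A]$. Denote by $p_n(y|\cG)$ the
conditional density of $Y$, and let
\[
p_{n,k}(y|\cG)=\sum_{|\alpha|\le k}E[L_\alpha(Y)|\cG]\,L_\alpha(y)
\prod_{j\in A}e^{-y_j}.
\]
For every integer $k\ge0$ there is a constant $C_k$, independent of
$n,\theta,A$ and $\cG$, such that
\begin{equation}\label{exp}
E\int_{\bbR_+^A}\big|p_n(y|\cG)-p_{n,k}(y|\cG)\big|\,dy
\le C_k\Big(\sum_{j\in A}j^{-2}\Big)^{(k+1)/2}.
\end{equation}
For $A=\{m\le j<n/2\}$, the right-hand side is $O(m^{-(k+1)/2})$.
\end{theorem}

For trivial $\cG$, the coefficients are polynomials in the covariances of the
$w_j$, given by Wick's formula. In what follows, {\it Whittle's model} is the
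law under which the $w_j$, $j\in\bbJ_n^+$, are independent circular complex
Gaussian variables with variances $f_j$.

\begin{corollary}\label{cor}
\begin{description}
\item[(a)] The total variation distance from a vector of independent standard
exponential variables is at most $Cm^{-1/2}$ for $(I_j/f_j)_{m\le j<n/2}$, and
at most $Cm^{-1}$ for $(I_j/\bar f_j)_{m\le j<n/2}$. For fixed $\theta$ with
$H\ne1/2$, there is $m_0$ such that both orders are exact for
$m_0\le m\le n/m_0$.
\item[(b)] The laws of $(I_j)_{j\in\bbJ_n^+}$ under $P_\theta$ and under
Whittle's model are mutually contiguous. For $H\ne1/2$, the two laws of
$(w_j)_{j\in\bbJ_n^+}$ are asymptotically singular.
\end{description}
\end{corollary}

For example, if $m/\sqrt n\to\infty$, then the law of any statistic of
$(I_j)_{m\le j<n/2}$ can be computed up to $o(n^{-1/2})$ as if these ordinates
were independent and exponential with means $\bar f_j$. The statistic need only
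be measurable.

Let $\cI_n$ and $\cI_n^\per$ be the Fisher information matrices of
$(X_1,\dots,X_n)$ and of the periodogram. Let $\bfe$ be the unit vector in the
direction of $H$, and put
\[
\cI=\frac1{4\pi}\int_{-\pi}^\pi(\partial_\theta\log f_\theta)
(\partial_\theta\log f_\theta)^\top d\lambda,\qquad v=\bfe^\top\cI^{-1}\bfe .
\]
The matrix $\cI$ is uniformly positive definite by [A](ii).

\begin{theorem}\label{th:inf}
As $n\to\infty$,
\begin{align}
\cI_n&=n\cI+(2H-1)(\log n)^2\,\bfe\bfe^\top+O(\log n),\label{inf1}\\
\cI_n-\cI_n^\per&=\kappa(H)(\log n)^3\,\bfe\bfe^\top+O(\log^2n).\label{inf2}
\end{align}
\end{theorem}

Neither coefficient depends on $\psi$. We now compare four contrasts: the exact
log-likelihood $\ell^{\rm ML}$ and
\begin{gather*}
\ell^{\rm W}=-\frac12\sum_{j\in\bbJ_n\setminus\{0\}}\Big(\log f_j+\frac{I_j}{f_j}\Big),
\qquad
\ell^{\rm D}=-\frac12\sum_{j\in\bbJ_n\setminus\{0\}}\Big(\log\bar f_j+\frac{I_j}{\bar f_j}\Big),\\
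\ell^{\rm C}=\ell^{\rm W}-\frac{\sin\pi d}{\pi}\,
\re\sum_{j,k\in\bbJ_n^+}\frac{\xi_j\xi_k}{j+k}.
\end{gather*}
Here $\ell^{\rm W}$ is Whittle's contrast and $\ell^{\rm D}$ is the debiased
version of Sykulski et al.\ \cite{Syk}. The corrected contrast $\ell^{\rm C}$
uses the phases. Its double sum is computed by one convolution, in $O(n\log n)$
operations. Let $\wh H_n^\sharp$ be the first component of a measurable
maximizer of $\ell^\sharp$ over $\Theta$.

\begin{theorem}\label{th:eff}
\begin{description}
\item[(a)] Let $\varpi$ be a $C^1$ probability density with compact support in
the interior of $\Theta$ and $\int|\partial\varpi|^2/\varpi<\infty$. There is
$C_\varpi$ such that every estimator $\wh H_n$ satisfies
\begin{equation}\label{lb1}
\int E_\theta[(\wh H_n-H)^2]\,\varpi\,d\theta\ge
\int\Big(\frac vn-\frac{(2H-1)v^2\log^2n}{n^2}\Big)\varpi\,d\theta
-\frac{C_\varpi\log n}{n^2},
\end{equation}
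and every $\cP_n$-measurable estimator satisfies
\begin{equation}\label{lb2}
\int E_\theta[(\wh H_n-H)^2]\,\varpi\,d\theta\ge
\int\Big(\frac vn+\frac{\kappa(H)v^2\log^3n}{n^2}\Big)\varpi\,d\theta
-\frac{C_\varpi\log^2n}{n^2}.
\end{equation}
\item[(b)] Write $E_\theta[(\wh H_n^\sharp-H)^2]=v/n+v^2r_n^\sharp/n^2$.
Uniformly in $\tau$ and in $(H,\vartheta)$ in a compact subset of the interior
of $[H_-,H_+]\times\Theta'$,
\begin{align*}
r_n^{\rm ML}&=-(2H-1)\log^2n+O(\log n),&
r_n^{\rm C}&=O(\log^2n),\\
r_n^{\rm D}&=\kappa(H)\log^3n+O(\log^2n),&
r_n^{\rm W}&=\kappa_0(H)^2\log^4n+O(\log^3n).
\end{align*}
\end{description}
\end{theorem}

\begin{remark}
(i) For $H\neq1/2$, the deficiency of $\wh H_n^{\rm D}$ in the sense of Hodges
and Lehmann \cite{HL} is unbounded: it needs asymptotically
$\kappa(H)v\log^3n$ additional observations to match $\wh H_n^{\rm ML}$. The
bound (\ref{lb2}) shows that no other use of $\cP_n$ avoids this. It does not
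cover tapered periodograms or other frequencies.

(ii) In the model (\ref{fgn}), $\varpi$ is a prior on $(H,\tau)$, and the
bijection between $(H,\tau)$ and $(H,\sigma)$ depends on $n$. The risk of a
scale invariant estimator, such as the four above and that of \cite{MYY},
depends on $H$ alone. For such estimators, (a) holds with a prior on $H$ only.
\end{remark}

\section{Proof}\label{sec:proof}
\subsection{Preliminary lemmas}
Let $q$ be an even, integrable, $2\pi$-periodic function with Fourier
coefficients $\gamma(r)=(2\pi)^{-1}\int_{-\pi}^\pi e^{\ii r\lambda}q\,d\lambda$.
In the orthonormal basis defining the $w_j$, the Toeplitz matrix
$(\gamma(s-t))_{s,t\le n}$ becomes the real symmetric matrix
\begin{align}
T(q)_{jk}&=\frac1n\sum_{r\in\bbZ}\gamma(r)e^{-\ii\lambda_jr}
\sum_{t:\,1\le t,\,t+r\le n}e^{-\ii(\lambda_j-\lambda_k)(t-1/2)}\label{T1}\\
&=\frac1{2\pi n}\int_{-\pi}^\pi
\frac{q(\lambda)\sin^2(n\lambda/2)}
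{\sin\frac{\lambda-\lambda_j}2\,\sin\frac{\lambda-\lambda_k}2}\,d\lambda
\qquad(j,k\in\bbJ_n).\label{T2}
\end{align}
In (\ref{T1}), both $t$ and $t+r$ lie in $\{1,\dots,n\}$. Put
$\Delta_{jk}(q)=T(q)_{jk}-q(\lambda_{\br j})\delta_{jk}$. The next lemma is a
variant of the covariance estimates in \cite{Rob,MS}; we need it without their
logarithmic factor.

\begin{lemma}\label{l1}
Suppose that $q$ is $C^2$ off $2\pi\bbZ$ and that
$|\lambda^lq^{(l)}(\lambda)|\le\Phi(n\lambda/2\pi)$ for $l=0,1,2$ and
$0<\lambda\le\pi$, where $\Phi(x)\le C\Phi(x')$ whenever $1/2\le x/x'\le2$. Then
\[
|\Delta_{jk}(q)|\le C\int_0^\infty\frac{\Phi(x)\,dx}{(x+\br j)(x+\br k)}.
\]
\end{lemma}
\begin{proof}
Let $|k|\le|j|$. A smooth dyadic partition of unity gives $q=\sum_Nq_N$, where
$N=n/2,n/4,\dots$, the function $q_N$ is supported in
$N/2\le n|\lambda|/2\pi\le2N$, and
$\|q_N^{(l)}\|_{L^2}\le C\Phi(N)(n/N)^{l-1/2}$. It suffices to show
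\begin{equation}\label{dy}
|\Delta_{jk}(q_N)|\le\frac{CN\Phi(N)}{(N\vee\br j)(N\vee\br k)}.
\end{equation}
Splitting the sums at $|r|=n/N$ and using the Schwarz inequality and Parseval's
identity, we get $\sum|\gamma_N(r)|\le C\Phi(N)$ and
$\sum|r\gamma_N(r)|\le C\Phi(N)n/N$.

Let $N\ge\br j/16$. The inner sum in (\ref{T1}) differs from $n\delta_{jk}$ by
at most $|r|$, so
$|T(q_N)_{jk}-q_N(\lambda_j)\delta_{jk}|\le C\Phi(N)/N$. This gives (\ref{dy});
for $j=k=0$, note that $q_N(0)=0$ and that $q_N(\lambda_1)=0$ unless $N\le2$.

Let $\br k/8\le N<\br j/16$. Then $|k|<|j|/2$, and the inner sum in (\ref{T1})
is at most $|\sin\frac{\lambda_j-\lambda_k}2|^{-1}\le Cn/|j|$ in modulus. Hence
$|\Delta_{jk}(q_N)|\le C\Phi(N)/|j|$.

Let $N<\br k/8$. Then $q_N(\lambda_{\br j})=0$. On the support of $q_N$, the
factor multiplying $q$ in the integrand of (\ref{T2}) is at most
$Cn^2/(\br j\br k)$ in modulus, and (\ref{dy}) follows again.
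\end{proof}

Let
\[
\omega_j=\br j^{-1/2},\qquad u_{jk}=\big|\log(\br j/\br k)\big|,\qquad
\epsilon_j=\br j^{-1}+\br j/n .
\]
We use three classes of families $M=M_{n,\theta}$ of matrices indexed by
$\bbJ_n$.
\begin{itemize}
\item $M\in\cM$ if $|M_{jk}|\le C\omega_j\omega_ke^{-\delta u_{jk}}$ for some
$C,\delta$.
\item $M\in\cR$ if
$|M_{jk}|\le C\omega_j\omega_ke^{-\delta u_{jk}}\epsilon_j^\delta$ for some
$C,\delta$.
\item $M\in\cK$ if its operator norm is bounded,
$|M_{jk}|\le C\omega_j\omega_k$, and its $j$-th row and column have Euclidean
norm at most $C\omega_j$.
\end{itemize}
Since $\sum_k\omega_k^2e^{-\delta u_{jk}}\le C$, we have $\cM\cM\subset\cM$,
$\cR\cM\subset\cR$ and, by Schur's test, $\cM\subset\cK$. The class $\cK$ is
stable under multiplication by bounded diagonal matrices. It contains $MBM'$
whenever $M,M'\in\cK$ and $B$ has bounded operator norm. For $M\in\cK$, both
$\tr M$ and $\tr MM^*$ are $O(\log n)$. Finally, a weighted geometric mean of
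two bounds shows that
\begin{equation}\label{gm}
M\in\cM\ \text{ and }\ |M_{jk}|\le C\omega_j\omega_ke^{Cu_{jk}}\epsilon_j^\delta
\quad\Longrightarrow\quad M\in\cR.
\end{equation}

Write $\Sigma=E_\theta[\xi\xi^*]=1+G$ and $\Sigma^{-1}=1+K$. These matrices do
not depend on $\tau$.

\begin{lemma}\label{l2}
We have $c\le\Sigma\le C$. Moreover, $\partial_\theta^\alpha G\in\cM$ and
$\partial_\theta^\alpha K\in\cK$ for every $\alpha$.
\end{lemma}
\begin{proof}
Let $x_0=(\br j\br k)^{1/2}$ and $q=f_\theta/\sqrt{f_jf_k}$. Then
$\partial_\theta^\alpha G_{jk}=\Delta_{jk}(\partial_\theta^\alpha q)$, and Lemma
\ref{l1} applies with $\Phi(x)=C(x/x_0)^{-2d}(1+|\log(x/x_0)|)^{|\alpha|}$. For
$x=x_0y$,
\[
(x+\br j)(x+\br k)=x_0^2y\big(y+y^{-1}+2\cosh(u_{jk}/2)\big)
\ge x_0^2y(y+y^{-1})^{1-2\delta}e^{\delta u_{jk}}.
\]
Taking $\delta<\frac12-\max|d|$, we obtain $\partial_\theta^\alpha G\in\cM$, and
so $\Sigma\le C$. The same argument applies to $1/f_\theta$. The Schwarz
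inequality for trigonometric polynomials gives
$T(f_\theta)^{-1}\le T(1/f_\theta)$, whence $\Sigma^{-1}\le C$. The assertion on
$K$ follows from $K=-G+G\Sigma^{-1}G$ and
$\partial K=-(1+K)(\partial G)(1+K)$.
\end{proof}

We next find the principal parts of $G$ and $K$. Let
\[
g_+(x)=\frac{\tan\pi d}{2\pi}\frac{\sinh(xd)}{\sinh(x/2)},\quad
g_-(x)=-\frac{\tan\pi d}{2\pi}\frac{\cosh(xd)}{\cosh(x/2)},\quad
k_0(x)=\frac{\sin\pi d}{2\pi\cosh(x/2)}.
\]
For $|j|,|k|\in\bbJ_n^+$, with $\pm$ the sign of $jk$, define
\[
G^0_{jk}=\omega_j\omega_k\,g_\pm(\log|j/k|),\qquad
K^0_{jk}=\omega_j\omega_k\,k_0(\log|j/k|)1_{\{jk<0\}}
=\frac{\sin\pi d}{\pi}\frac{1_{\{jk<0\}}}{|j|+|k|}.
\]
The remaining entries are zero. Both matrices belong to $\cM$, together with all
their derivatives in $\theta$.

\begin{lemma}\label{l3}
\begin{description}
\item[(a)] $G-G^0$ and $\partial_\theta(G-G^0)$ belong to $\cR$.
\item[(b)] $G+K^0+GK^0\in\cR$, and the $j$-th column of $K-K^0$ has norm
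$O(\omega_j\epsilon_j^\delta)$.
\item[(c)] Up to errors $O(\omega_j^2\epsilon_j^\delta)$,
\[
G_{jj}=\kappa_0(H)\omega_j^2,\qquad
(G^2)_{jj}=\tfrac34\kappa(H)\omega_j^2,\qquad
(\Sigma^{-1}\partial_\theta G)_{jj}=d\,\omega_j^2\,\bfe .
\]
\end{description}
\end{lemma}
\begin{proof}
(a): We check the second condition in (\ref{gm}). It is trivial if $j$ or $k$
lies in $\{0,n/2\}$, because $\epsilon_k\le e^{u_{jk}}\epsilon_j$. We exclude
these indices, and we decrease $\beta$ so that $\beta<1-2\max|d|$. Replacing
$\psi$ by $0$ changes $f_\theta/\sqrt{f_jf_k}$ by a function to which Lemma
\ref{l1} applies with $\Phi(x)=C(x/x_0)^{-2d}((x+|j|+|k|)/n)^\beta$. The
resulting error is admissible, so we may take $\psi=0$ and $\tau=0$.

In this case the covariances are those of fractional differencing \cite{Hos}:
\begin{equation}\label{lap}
\gamma(r)=\frac{\sin\pi d}\pi\frac{\Gamma(1-2d)\Gamma(r+d)}{\Gamma(r+1-d)}
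=\frac{\sin\pi d}{\pi}\int_0^\infty e^{-rs}\big(2\sinh(s/2)\big)^{-2d}ds
\qquad(r\ge1).
\end{equation}
From (\ref{T1}),
\[
\Delta_{jk}=-\sum_{r=1}^{n-1}\gamma(r)
\frac{\sin r\lambda_j-\sin r\lambda_k}{n\sin\frac{\lambda_j-\lambda_k}2}
\quad(j\ne k),\qquad
\Delta_{jj}=-\frac2n\sum_{r\ge1}(r\wedge n)\gamma(r)\cos r\lambda_j,
\]
the last series being an Abel sum. Put $y=\sinh(s/2)$ and
$p_j=\sin(\lambda_j/2)$. With $e^{-rs}$ in place of $\gamma(r)$, both
expressions equal
\[
\frac{1-e^{-ns}}{2n}\,
\frac{p_jp_k-y^2\cos\frac{\lambda_j+\lambda_k}2}{(y^2+p_j^2)(y^2+p_k^2)},
\]
and for fixed $n$ the Abel means are uniformly $O(e^{-s})$. Thus (\ref{lap})
yields
\[
G_{jk}=\frac{\sin\pi d}{\pi n}|p_jp_k|^d\int_0^\infty
\frac{1-e^{-ns}}{\sqrt{1+y^2}}\,
\frac{p_jp_k-y^2\cos\frac{\lambda_j+\lambda_k}2}{(y^2+p_j^2)(y^2+p_k^2)}\,
y^{-2d}dy.
\]
The first fraction in the integral is $1+O((ny)^{-\beta}+y^\beta)$. The second
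is at most $Ce^{Cu_{jk}}/(y^2+p_j^2)$ in modulus. Replacing the first fraction
and the cosine by $1$ therefore costs
$O(|j|^{-1}e^{Cu_{jk}}\epsilon_j^\beta)$. What remains equals
$\pi n^{-1}|p_jp_k|^{-1/2}g_\pm(\log|p_j/p_k|)$, by the identities
\[
\frac{pp'-y^2}{(y^2+p^2)(y^2+p'^2)}
=\frac{-1}{p-p'}\Big(\frac p{y^2+p^2}-\frac{p'}{y^2+p'^2}\Big),\qquad
\int_0^\infty\frac{|p|\,y^{-2d}}{y^2+p^2}dy=\frac{\pi|p|^{-2d}}{2\cos\pi d},
\]
and by continuity when $j=k$. Since $\log(np_j/\pi j)=O(j^2/n^2)$, we conclude
that $G-G^0\in\cR$. For the derivative, apply to each entry the inequality
$\|\partial F\|_\infty\le C\|F\|_\infty+C(\|F\|_\infty\|\partial^2F\|_\infty)^{1/2}$
on the parameter box, and use Lemma \ref{l2}.

(b): If $|\varphi(x)|+|\varphi'(x)|\le Ce^{-\delta|x|}$ with $\delta<1$, a
comparison of sum and integral gives
\begin{equation}\label{riem}
\sum_{l\in\bbJ_n^+}l^{-1}\varphi\big(\log(l/\br j)\big)
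=\int_\bbR\varphi+O(\epsilon_j^\delta).
\end{equation}
Hence, up to $O(\omega_j\omega_k\epsilon_j^\delta)$, the $(j,k)$ entry of
$G^0+K^0+G^0K^0$ is $\omega_j\omega_k$ times the value at $\log|j/k|$ of
\[
g_++g_-*k_0\quad(jk>0),\qquad g_-+k_0+g_+*k_0\quad(jk<0).
\]
With $r=\sin\pi d/\cosh\pi\zeta$, the Fourier transforms of $g_+$, $g_-$ and
$k_0$ at $\zeta$ are $r^2/(1-r^2)$, $-r/(1-r^2)$ and $r$. So both functions
vanish. By (\ref{gm}) and (a), $G+K^0+GK^0\in\cR$. The second assertion follows
from $K^0-K=\Sigma^{-1}(G+K^0+GK^0)$.

(c): By (a), (b) and (\ref{riem}), the coefficients of $\omega_j^2$ in the three
quantities are
\[
g_+(0),\qquad\int(g_+^2+g_-^2),\qquad
\partial_\theta g_+(0)+\int k_0\,\partial_\theta g_- .
\]
Let $\mathsf t=\tan\pi d$. The first coefficient is $d\,\mathsf t/\pi$. For
$|z|<1$,
\[
\int_\bbR\frac{\cosh zx}{\cosh^2(x/2)}dx=\frac{4\pi z}{\sin\pi z},\qquad
\int_\bbR\frac{\cosh zx-1}{\sinh^2(x/2)}dx=4-4\pi z\cot\pi z .
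\]
Taking $z=2d$ shows that the second is
$\mathsf t^2(1+\pi d\,\mathsf t)/\pi^2$. Taking $z=d$ gives
$\int g_-(x)/\cosh(x/2)\,dx=-2d/\cos\pi d$, and so
$\int k_0\partial_Hg_-=-\mathsf t/\pi-d\,\mathsf t^2$. As
$\partial_Hg_+(0)=\mathsf t/\pi+d(1+\mathsf t^2)$, the third is $d\,\bfe$.
\end{proof}

\subsection{Integration by parts in the phases}
We pass to real coordinates. Let $Z_j=\sqrt2(\re\xi_j,\im\xi_j)\in\bbR^2$ for
$j\in\bbJ_n^+$, let $Z_0=\xi_0$ and, for even $n$, let $Z_{n/2}=\im\xi_{n/2}$.
The vectors $\xi$ and $Z\in\bbR^n$ are related by a fixed unitary matrix that
mixes only the indices $j$ and $-j$. This change of basis preserves $\cK$. It
makes real the matrices $\Sigma$ and $K^0$, all real diagonal matrices even in
$j$, and hence all the matrices $M$ of the forms used below. We keep the same
letters in both bases; subscripts in the real basis refer to blocks. In
particular, for symmetric $M,M'$,
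\[
\Cov[\xi^*M\xi,\xi^*M'\xi]=2\tr(M\Sigma M'\Sigma).
\]
All $L^p$-norms, $1\le p<\infty$, of a Gaussian polynomial of bounded degree are
equivalent by hypercontractivity. We use this without further mention.

With respect to the standard Gaussian measure $\nu$ on $\bbR^n$, the vector $Z$
has the density
\[
\varrho(z)=(\det\Sigma)^{-1/2}\exp(-\tfrac12z^\top Kz).
\]
Let $\nabla_j$ be the gradient in the block $z_j$, and let $\eta=KZ$. The tensor
$\varrho^{-1}\nabla_{l_1}\cdots\nabla_{l_r}\varrho$ at $Z$ is a finite sum of
products of factors $\eta_l$ and $K_{ll'}$, in which each of $l_1,\dots,l_r$ is
used once. Since $K\in\cK$,
\begin{equation}\label{der}
\big\|(\varrho^{-1}\nabla_{l_1}\cdots\nabla_{l_r}\varrho)(Z)\big\|_p
\le C_{p,r}\,\omega_{l_1}\cdots\omega_{l_r}.
\end{equation}
Denote by $R_\phi$ the rotation of $\bbR^2$ through the angle $\phi$. For
$j\in\bbJ_n^+$, put $z_j^\perp=R_{\pi/2}z_j$. Then
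$\cD_j=z_j^\perp\cdot\nabla_j$ is the derivative in the $j$-th phase.

A quadratic form with matrix in $\cK$ can have variance of order $\log n$. The
next lemma shows that the periodogram accounts for only a bounded part of it.

\begin{lemma}\label{l4}
If $M\in\cK$ is symmetric, then $\Var\big[E[\xi^*M\xi\,|\,\cP_n]\big]\le C$.
\end{lemma}
\begin{proof}
Let $B=\Sigma M\in\cK$ and $\zeta=BZ$. As $Z+\eta=\Sigma^{-1}Z$,
\[
Z^\top MZ-\tr B=\sum_{0\le j\le n/2}Q_j,\qquad
Q_j=(Z_j+\eta_j)\cdot\zeta_j-\tr B_{jj}.
\]
The terms $j=0,n/2$ are bounded in $L^2$. For $j\in\bbJ_n^+$, let
$F_j=Z_j^\perp\cdot\zeta_j$. Both $\nu$ and the periodogram are invariant under
rotation of $z_j$, so $E[\varrho^{-1}\cD_j(F_j\varrho)|\cP_n]=0$. We have
\[
-\varrho^{-1}\cD_j(F_j\varrho)
=Z_j\cdot\zeta_j-Z_j^\perp\cdot B_{jj}Z_j^\perp
+(Z_j^\perp\cdot\zeta_j)(Z_j^\perp\cdot\eta_j)=Q_j+\chi_j,
\]
where
\[
\chi_j=\zeta_j^\top N_j\eta_j-\tr(B_{jj}N_j),\qquad
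N_j=Z_j^\perp(Z_j^\perp)^\top-1 .
\]
It remains to bound $\sum_j\chi_j$ in $L^2$. Clearly
$E[\chi_j^2]\le C\omega_j^4$. For $j\ne k$, expand $E[\chi_j\chi_k]$ by Wick's
formula. A coordinate of $Z_l$, $\zeta_l$ or $\eta_l$ and a coordinate of
$Z_{l'}$, $\zeta_{l'}$ or $\eta_{l'}$ have covariance $O(\omega_l\omega_{l'})$,
apart from the identity matrix in the covariance of $Z_l$ with itself. That
identity is subtracted in $N_l$. Since also $B_{ll}=O(\omega_l^2)$, we get
$|E[\chi_j\chi_k]|\le C\omega_j^4\omega_k^4$. The lemma follows from
$\sum_j\omega_j^4\le C$.
\end{proof}

\subsection{Proof of Theorem \ref{th:exp}}
Dividing by $\bar f_j=f_j\Sigma_{jj}$ instead of $f_j$ replaces $\Sigma$ by its
correlation matrix. That matrix again has its spectrum in $[c,C]$ and lies in
$1+\cM$, so (\ref{der}) holds for it. Thus the following argument, in which
$Y_j=|Z_j|^2/2$, covers both normalizations. By Jensen's inequality, we may
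assume that $\cG=\sigma[Z_j:j\notin A]$.

For $\phi=(\phi_j)_{j\in A}$, let $R_\phi z$ be obtained by rotating each $z_j$,
$j\in A$, through $\phi_j$. With $d\phi$ the uniform probability on the torus,
put $\bar\varrho(z)=\int\varrho(R_\phi z)d\phi$. This is the density of
$(Y,(Z_j)_{j\notin A})$ with respect to the law of the same vector under $\nu$.

Let $r=2k+2$. For fixed $(z_j)_{j\notin A}$, let $\Pi$ be the sum of the terms
of degree less than $r$ in the Hermite expansion of $\bar\varrho$ in
$(z_j)_{j\in A}$. It is well defined, since $\bar\varrho$ and its derivatives
are integrable against all polynomials. It is invariant under the rotations, so
it is a polynomial of degree at most $k$ in the variables $y_j=|z_j|^2/2$. It
has the same integrals as $\bar\varrho$ against the $L_\alpha(y)$,
$|\alpha|\le k$. Therefore the left-hand side of (\ref{exp}) equals
$\int|\bar\varrho-\Pi|d\nu$.

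We use Pisier's inequality \cite{Pis} in the following form. For a standard
Gaussian measure in any dimension, and a smooth function $F$ with values in a
Euclidean space such that $F$ and $\nabla F$ are integrable,
$\int|F-\int F|\le\frac\pi2\int|\nabla F|$. Here $|\cdot|$ is the
Hilbert--Schmidt norm. Let $\nabla$ be the gradient in $(z_j)_{j\in A}$. By
Gaussian integration by parts, the derivatives of $\bar\varrho-\Pi$ of order
less than $r$ have mean zero in these variables. Applying the inequality $r$
times, we obtain
\begin{equation}\label{poi}
\int|\bar\varrho-\Pi|\,d\nu\le(\pi/2)^r\int|\nabla^r\bar\varrho|\,d\nu .
\end{equation}

For $\mathbf j=(j_1,\dots,j_r)\in A^r$ and
$\nabla_{\mathbf j}=\nabla_{j_1}\cdots\nabla_{j_r}$,
\[
\nabla_{\mathbf j}\bar\varrho(z)=\int
\big(R_{-\phi_{j_1}}\otimes\cdots\otimes R_{-\phi_{j_r}}\big)
(\nabla_{\mathbf j}\varrho)(R_\phi z)\,d\phi .
\]
Let $S(\mathbf j)$ be the set of indices occurring exactly once in $\mathbf j$.
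For each $l\in S(\mathbf j)$, write
$R_{-\phi_l}=\partial_{\phi_l}R_{\pi/2-\phi_l}$ and integrate by parts in
$\phi_l$. This gives
\[
|\nabla_{\mathbf j}\bar\varrho(z)|\le\int(P_{\mathbf j}\varrho)(R_\phi z)\,d\phi,
\qquad
P_{\mathbf j}=\varrho^{-1}\Big|\Big(\prod_{l\in S(\mathbf j)}\cD_l\Big)
\nabla_{\mathbf j}\varrho\Big|.
\]
Each $\cD_l$ contributes a factor $z_l^\perp$ and one more derivative
$\nabla_l$. Hence, by (\ref{der}),
\[
E[P_{\mathbf j}(Z)^2]\le C\prod_l l^{-(m_l\vee2)},
\]
where $l$ runs over the distinct indices in $\mathbf j$ and $m_l$ is the
multiplicity of $l$.

Put $\varepsilon=(\sum_{l\in A}l^{-2})^{1/2}$. Then $\varepsilon\le2$, and
$\sum_{l\in A}l^{-s}\le\varepsilon^s$ for $s\ge2$. Grouping the $\mathbf j$
according to the partition of $\{1,\dots,r\}$ that they induce, we get
$\sum_{\mathbf j}E[P_{\mathbf j}(Z)^2]\le C\varepsilon^r$. By Minkowski's
inequality and the rotation invariance of $\nu$,
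\[
\int|\nabla^r\bar\varrho|\,d\nu
\le\int\Big(\sum_{\mathbf j}P_{\mathbf j}^2\Big)^{1/2}\varrho\,d\nu
\le\Big(\sum_{\mathbf j}E[P_{\mathbf j}(Z)^2]\Big)^{1/2}\le C\varepsilon^{k+1}.
\]
With (\ref{poi}), this proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor}}
Let $A=\{m\le j<n/2\}$.

(a): Take $\cG$ trivial. The first upper bound is the case $k=0$ of Theorem
\ref{th:exp}. The second is the case $k=1$, since $E[L_1(I_j/\bar f_j)]=0$.

For the lower bounds, note that $p_{n,k}/p_{n,0}-1$ is a Gaussian polynomial of
degree at most $2k$ under $\nu$. Hence
\[
\int|p_{n,k}-p_{n,0}|\ge c\Big(\sum_{1\le|\alpha|\le k}E[L_\alpha(Y)]^2\Big)^{1/2}.
\]
If $H\ne1/2$, then $g_+>0$. By Lemma \ref{l3}(a), $G_{jl}\ge c/m$ for
$j,l\in[m,2m]$, provided $m_0\le m\le n/m_0$ with $m_0$ large. For the first
normalization take $k=1$ and use $E[L_1(Y_j)]=-G_{jj}$. The distance is at least
$cm^{-1/2}-Cm^{-1}$. For the second take $k=2$ and use, for $j\ne l$ in
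$[m,2m]$,
\[
E[L_1(Y_j)L_1(Y_l)]=\frac{G_{jl}^2+G_{j,-l}^2}{\Sigma_{jj}\Sigma_{ll}}\ge cm^{-2}.
\]
The distance is at least $cm^{-1}-Cm^{-3/2}$. It remains to increase $m_0$.

(b): Fix $m$. Let $P$ be the law of $((Z_j)_{j\notin A},(|\xi_j|^2)_{j\in A})$,
with marginals $P'$ and $P''$. Let $Q=Q'\otimes Q''$ be the corresponding law
under $\nu$. Theorem \ref{th:exp} with $k=0$ and the largest $\cG$ gives
\[
\|P-P'\otimes Q''\|_{TV}\le Cm^{-1/2},\qquad\text{and hence}\qquad
\|Q'\otimes P''-Q\|_{TV}\le Cm^{-1/2}.
\]
Each of the pairs $(P'\otimes Q'',Q)$ and $(Q'\otimes P'',P)$ is the image of a
pair of centered Gaussian laws whose covariance matrices have spectra in $[c,C]$
and differ by a matrix of rank at most $4m$. Their Kullback--Leibler divergences
are bounded in $n$, so each pair is contiguous. Consequently, if events $B_n$
determined by $(I_j)_{j\in\bbJ_n^+}$ satisfy $Q(B_n)\to0$, then
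$\limsup P(B_n)\le Cm^{-1/2}$. The same is true with $P$ and $Q$ exchanged.
Letting $m\to\infty$ proves mutual contiguity.

Now let $H\ne1/2$, and restrict $\xi$ and $G$ to the indices $|j|\in\bbJ_n^+$.
The means of $\xi^*G\xi$ under the two laws differ by $\tr G^2$, and both
variances are $O(\tr G^2)$. By Lemma \ref{l3}(c), $\tr G^2\to\infty$.
Chebyshev's inequality gives the singularity.\qed

\subsection{Proof of Theorem \ref{th:inf}}
We index the components of $\theta$ by $a,b$. Let
$h^a=\diag(\partial_a\log f_j)$ and $\Lambda=\diag(\Lambda_j)$, where
$\Lambda_j=2\log(n/\br j)$. Then $h^a=\bfe_a\Lambda+O(1)$, and
\begin{equation}\label{sums}
\sum_{j\in\bbJ_n}\omega_j^2\Lambda_j^s=\frac{2^{s+1}}{s+1}\log^{s+1}n+O(\log^sn)
\quad(s=1,2),\qquad\sum_{j\in\bbJ_n}\omega_j^2\epsilon_j^\delta=O(1).
\end{equation}
Up to a constant,
$-2\ell^{\rm ML}=\sum_j\log f_j+\log\det\Sigma+\xi^*(1+K)\xi$. Since
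$\partial_a\xi=-h^a\xi/2$, the score is $S_a=W_a+R_a$, where
\[
W_a=\tfrac12\big(\xi^*h^a\xi-\tr h^a\Sigma\big),\qquad
R_a=\tfrac12\big(\xi^*M^a\xi-\tr M^a\Sigma\big),
\]
and $M^a=\frac12(h^aK+Kh^a)-\partial_aK$. A direct calculation gives
\begin{equation}\label{N}
(h^a+M^a)\Sigma=h^a+N^a,\qquad
N^a=\Sigma^{-1}\big(\tfrac12[h^a,G]+\partial_aG\big).
\end{equation}
As $|h_j^a-h_k^a|\le C(1+u_{jk})$, the commutator $[h^a,G]$ is in $\cM$, and
$N^a\in\cK$. Thus
\[
(\cI_n)_{ab}=\tfrac12\tr\big[(h^a+N^a)(h^b+N^b)\big]
=\tfrac12\tr h^ah^b+\tfrac12\bfe_a\tr\Lambda N^b+\tfrac12\bfe_b\tr\Lambda N^a
+O(\log n).
\]

The $n$-periodic function
$F(x)=(\partial_a\log f_\theta\,\partial_b\log f_\theta)(2\pi x/n)$ satisfies
$|F''(x)|\le Cx^{-2}\log n$ for $1/2\le|x|\le(n+1)/2$, and
$\int_{-1/2}^{1/2}|F(x)-F(1)|dx=O(\log n)$. By the midpoint rule,
$\frac12\tr h^ah^b=n\cI_{ab}+O(\log n)$. By the symmetry of $K$ and $G$,
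\[
\tr\big(\Lambda\Sigma^{-1}[h^b,G]\big)
=-\frac12\sum_{j,k}(\Lambda_j-\Lambda_k)(h^b_j-h^b_k)K_{jk}G_{jk}=O(\log n).
\]
By Lemma \ref{l3}(c) and (\ref{sums}),
$\tr(\Lambda\Sigma^{-1}\partial_bG)=2d\,\bfe_b\log^2n+O(\log n)$. These three
estimates give (\ref{inf1}).

The score of the periodogram is $S^\per=E[S|\cP_n]=W+E[R|\cP_n]$. Since
$M^a/\log n\in\cK$, Lemma \ref{l4} shows that
\begin{equation}\label{Sper}
\|S^\per-W\|_2=O(\log n).
\end{equation}
Therefore
\[
(\cI_n-\cI_n^\per)_{ab}=E\big[\Cov[R_a,R_b|\cP_n]\big]
=\tfrac12\tr(M^a\Sigma M^b\Sigma)+O(\log^2n).
\]
By (\ref{N}), $M^a\Sigma=N^a-h^aG$ differs from $-\bfe_a\Lambda G$ by an element
of $\cK$. So the last trace is $\bfe_a\bfe_b\tr(\Lambda G)^2+O(\log^2n)$.
Finally, $|\Lambda_j-\Lambda_k|=2u_{jk}$ and $G\in\cM$, whence
\[
\tr(\Lambda G)^2=\sum_j\Lambda_j^2(G^2)_{jj}+O(\log^2n)
=2\kappa(H)\log^3n+O(\log^2n)
\]
by Lemma \ref{l3}(c) and (\ref{sums}). This proves (\ref{inf2}).\qed

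\subsection{Proof of Theorem \ref{th:eff}}
\subsubsection{Lower bounds}
We follow the proof of the van Trees inequality; see Gill and Levit \cite{GL}.
We may assume $0\le\wh H_n\le1$. Let $\mathbf c(\theta)=n^{-1}\cI^{-1}\bfe$ and
$F=\mathbf c^\top S+\operatorname{div}(\varpi\mathbf c)/\varpi$. Since
$\partial_\theta E_\theta[\wh H_n]=E_\theta[\wh H_nS]$, integration by parts in
$\theta$ gives
$\int E_\theta[(\wh H_n-H)F]\varpi\,d\theta=\int(v/n)\varpi\,d\theta$. Moreover,
\[
\int E_\theta[F^2]\varpi\,d\theta
=\int\mathbf c^\top\cI_n\mathbf c\,\varpi\,d\theta+O(n^{-2}).
\]
The inequality $(\wh H_n-H)^2\ge2(\wh H_n-H)F-F^2$ and (\ref{inf1}) now yield
(\ref{lb1}). If $\wh H_n$ is $\cP_n$-measurable, we can replace $S$ by $S^\per$
and $\cI_n$ by $\cI_n^\per$. Then (\ref{inf2}) yields (\ref{lb2}).

\subsubsection{Localization of the estimators}
Up to a constant, each of the four contrasts has the form
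\[
-2\ell(\theta)=\sum_j\log f_j+\xi^*(1+K^\sharp)\xi+c^\sharp,
\]
where the index $0$ is deleted except for maximum likelihood. In the order ML,
W, D, C, the pair $(K^\sharp,c^\sharp)$ is
\[
(K,\log\det\Sigma),\qquad(0,0),\qquad
\Big(\diag(\Sigma_{jj}^{-1}-1),\sum_j\log\Sigma_{jj}\Big),\qquad(K^0,0).
\]
In each case the pair does not depend on $\tau$, and
$\partial_\theta^\alpha K^\sharp\in\cK$ and
$\partial_\theta^\alpha c^\sharp=O(\log n)$ for all $\alpha$. For the
determinant, use $|\log\det\Sigma-\tr G|\le C\tr G^2$ and
$\partial\log\det\Sigma=\tr\Sigma^{-1}\partial G$. Also $1+K^\sharp\ge c$; for
$K^0$ this follows from Hilbert's inequality, which gives
$\|K^0\|\le|\sin\pi d|$. Almost surely $\ell\to-\infty$ as $|\tau|\to\infty$, so
a maximizer $\wh\theta$ exists.

Fix the true value $\theta$. We write $O_L(s_n)$ for a variable that is $O(s_n)$
in every $L^p$, $p<\infty$. An event is called typical if its complement has
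probability $O(n^{-p})$ for every $p$.

For $\theta'=\theta+u$, let $x=\log f_\theta-\log f_{\theta'}$,
$x_j=x(\lambda_{\br j})$ and $K'=K^\sharp(\theta')$. The vector $\xi$ at
$\theta'$ is $\xi+z$ with $z_j=(e^{x_j/2}-1)\xi_j$. From $1+K'\ge c$,
\[
(\xi+z)^*(1+K')(\xi+z)\ge\xi^*(1+K')\xi+2\re z^*\xi-c^{-1}|K'\xi|^2 .
\]
Sobolev's inequality in $(H',\vartheta')$ shows that
\[
\sup_{\theta'}\big(|\xi^*K'\xi|+|K'\xi|^2\big)=O_L(\log n),\qquad
\sup_{\theta'}\Big|\sum_j\partial_\theta\log f_{\theta'}(\lambda_{\br j})
(|\xi_j|^2-1)\Big|=O_L(\sqrt n).
\]
Put $\varphi(x)=2(e^{x/2}-1)-x\ge c(x^2\wedge|x|)$. We obtain, uniformly in $u$,
\begin{equation}\label{loc}
2\ell(\theta)-2\ell(\theta+u)\ge\sum_j\varphi(x_j)|\xi_j|^2
-|u|\,O_L(\sqrt n)-O_L(\log n).
\end{equation}

We have $|x(\lambda)|\le C|u|(1+|\log|\lambda||)$ and
$|x'(\lambda)|\le C|u|/|\lambda|$. Together with [A](ii), this shows that
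$|x|\ge c|u|$ on an interval of fixed length. So for large $n$, at least $c_1n$
indices $j\in\bbJ_n^+$ satisfy $|x_j|\ge c|u|$. Since $\Sigma\ge c$, any $s$
blocks of $Z$ have a joint density bounded by $C^s$. Hence the probability that
at least $c_1n/2$ of the $|\xi_j|^2$, $j\in\bbJ_n^+$, are below a small constant
$c_2$ is at most $2^n(Cc_2)^{c_1n/2}$. On a typical event, the sum in
(\ref{loc}) is therefore at least $cn(|u|^2\wedge|u|)$ for all $u$. It follows
that $\wh u=\wh\theta-\theta$ satisfies $|\wh u|\le n^{-1/3}$ on a typical
event.

\subsubsection{Expansion of the risk}
Let $\Psi=\partial_\theta\ell(\theta)$, $\mu(\theta)=E_\theta[\Psi]$ and
$D=\Psi-S$. With traces taken over the indices used by the contrast,
\begin{equation}\label{mu}
2\mu_a=\tr\big[h^a(G+K^\sharp+GK^\sharp)\big]
-\tr\big[\Sigma\,\partial_aK^\sharp\big]-\partial_ac^\sharp .
\end{equation}
So $\mu$ and $\partial_\theta\mu$ are $O(\log^2n)$. Each component of $D$ is a
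constant of order $\log n$ plus a quadratic form with matrix in $(\log n)\cK$.
Hence $E[DD^\top]=O(\log^4n)$ and $E[DS^\top]=O(\log^3n)$. Differentiating the
definition of $\mu$, we find
\begin{equation}\label{J}
J:=-E[\partial_\theta^2\ell(\theta)]=\cI_n+E[DS^\top]-\partial_\theta\mu
=n\cI+O(\log^3n).
\end{equation}

A derivative of $\ell$ of order $s\ge1$ is a constant of order $n$ plus a
quadratic form in $\xi$. The matrix of the form is the sum of a diagonal matrix
with entries $O(\Lambda_j^s)$ and an element of $(\log n)^s\cK$. Since
$\sum_j\Lambda_j^p=O(n)$ for every $p$, its Schatten norms of order $2$ and $3$
are $O(n^{1/2})$ and $O(n^{1/3})$. Thus these derivatives have means $O(n)$,
centered parts $O_L(\sqrt n)$ and joint third cumulants $O(n)$. The same bounds
hold at each $\theta'$ with $|\theta'-\theta|\le n^{-1/3}$, because the $x_j$
are then bounded. By Sobolev's inequality, the supremum of
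$|\partial_\theta^4\ell|$ over this ball is $O_L(n)$.

Put $U=J^{-1}\Psi$, $V=\partial_\theta^2\ell(\theta)+J$ and
$B=E[\partial_\theta^3\ell(\theta)]$. On a typical event, Taylor's formula for
the equation $\partial_\theta\ell(\wh\theta)=0$ gives first
$|\wh u|\le C|\Psi|/n$, next $\wh u=U+O_L(n^{-1})$, and finally
\[
\wh u=U+U',\qquad
U'=J^{-1}\big(VU+\tfrac12B[U,U]\big)+O_L(n^{-3/2}).
\]
The complement of this event does not affect the risk, since $\wh H_n^\sharp$ is
bounded. By the cumulant bounds, the third moments of the types
$E[\Psi V\Psi]$ and $E[\Psi\Psi\Psi]$ are $O(n(1+|\mu|))$. Hence
\[
E[(\wh H_n^\sharp-H)^2]
=\bfe^\top J^{-1}E[\Psi\Psi^\top](J^{-1})^\top\bfe+O\big(n^{-2}(1+|\mu|)\big).
\]
Insert (\ref{J}) and
$E[\Psi\Psi^\top]=\cI_n+E[DS^\top]+E[SD^\top]+E[DD^\top]$. The terms linear in
$E[DS^\top]$ cancel, and we arrive at
\begin{equation}\label{risk}
E[(\wh H_n^\sharp-H)^2]=\bfe^\top\cI_n^{-1}\bfe
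+\frac{E[(\bfe^\top\cI^{-1}D)^2]}{n^2}
+O\Big(\frac{1+|\mu|+|\partial_\theta\mu|}{n^2}\Big).
\end{equation}
By (\ref{inf1}), the first term is
$v/n-(2H-1)v^2n^{-2}\log^2n+O(n^{-2}\log n)$. This settles the case ML, where
$D=0$ and $\mu=0$.

In the cases W and D, $\Psi$ is $\cP_n$-measurable, and
$\Psi-\mu-W=\sum_jO(\omega_j^2\log n)(|\xi_j|^2-\Sigma_{jj})$ with deterministic
coefficients. By (\ref{Sper}), $\|\Psi-\mu-S^\per\|_2=O(\log n)$. The three
terms of $D=(S^\per-S)+(\Psi-\mu-S^\per)+\mu$ are orthogonal, so
\[
E[DD^\top]=\cI_n-\cI_n^\per+\mu\mu^\top+O(\log^2n).
\]
For $\ell^{\rm D}$ we have $\mu=0$, because $E_\theta[I_j]=\bar f_j$. For
$\ell^{\rm W}$, (\ref{mu}), Lemma \ref{l3}(c) and (\ref{sums}) give
$\mu=\kappa_0(H)(\log n)^2\bfe+O(\log n)$. The formulas for $r_n^{\rm D}$ and
$r_n^{\rm W}$ now follow from (\ref{risk}) and (\ref{inf2}).

In the case C, (\ref{mu}) and Lemma \ref{l3}(b) give $\mu=O(\log n)$. The matrix
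of the form $2D_a$ is $\frac12\{h^a(K^0-K)+(K^0-K)h^a\}$, up to an element of
$\cK$ and a single entry of order $\log n$ at $(0,0)$. The Hilbert--Schmidt norm
of $K-K^0$ is bounded, by Lemma \ref{l3}(b) and (\ref{sums}). Hence
$E[|D|^2]=O(\log^2n)$, and (\ref{risk}) gives $r_n^{\rm C}=O(\log^2n)$.\qed

\section{Numerical values}\label{sec:num}
The constants (\ref{kappa}) are unchanged when $H$ is replaced by $1-H$. They
grow quickly toward the endpoints, and $\kappa(H)\sim2/(3\pi^4H^3)$ as $H\to0$.
\[
\begin{array}{c|cccc}
H&0.5&0.35,\ 0.65&0.2,\ 0.8&0.1,\ 0.9\\\hline
\kappa(H)&0&0.043&0.588&6.23\\
\kappa_0(H)&0&0.024&0.131&0.392
\end{array}
\]
These values are computed from the formulas, and no simulation is reported here.
The remainders in Theorems \ref{th:inf} and \ref{th:eff} are smaller than the
displayed logarithmic terms by only one factor $\log n$, so they may matter at
moderate sample sizes.

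\end{document}
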